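# Adaptive Trajectory Reuse Costs a Cube Root in Evaluation but Preserves Fast Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Past policies can jointly cover a target that none of them covers alone. If they are fixed in advance, the *balance heuristic* evaluates the target from $n$ trajectories with error $\sqrt{D/n}$, where $D-1$ is the $\chi^2$-divergence from the target to their mixture. A learning agent chooses its policies from the data, and the estimate then acquires a *cross-time bias*. We determine what this dependence costs. First, the minimax error becomes $\Theta((D/n)^{1/3})$, both for evaluating a policy and for selecting one. No estimator recovers the square root, even when the collection rule is deterministic and known, and a causal version of the balance heuristic attains the cube root. Second, an agent that randomizes its batch sizes can amortize the loss: a multilevel estimator has square-root accuracy at most iterates, however they are chosen. This gives a polynomial-time policy gradient method that finds an $\epsilon$-stationary point with $\widetilde{\mathcal O}(d\,\mathcal C/\epsilon)$ trajectories and no assumption on the importance weights. Here $d$ is the number of parameters and $\mathcal C$ is the coverage cost of the visited policies. Up to a logarithm, $\mathcal C$ never exceeds the uniform divergence bound required by earlier work, and it can be small when that bound is infinite.

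## 1. Introduction

A *policy gradient* (PG) method searches for a parameter with $\|\nabla J(\theta)\|^2\le\epsilon$, where $J$ is the expected return. On-policy ascent uses $\mathcal O(\epsilon^{-2})$ trajectories (Yuan et al., 2022), and variance reduction uses $\mathcal O(\epsilon^{-3/2})$ (Xu et al., 2020; Paczolay et al., 2024). Montenegro et al. (2025) showed that replaying all past trajectories brings the count to $\widetilde{\mathcal O}(dD_{\max}/\epsilon)$. Their method needs a known bound $D_{\max}$ on the divergence between *every pair* of policies. Such a bound fails even for softmax policies with unconstrained parameters, and they ask whether it can be removed.

The natural replacement is to require only that the *mixture* of past policies cover the target. The *balance heuristic* (BH; Veach and Guibas, 1995) is designed for this requirement and is widely used in policy search (Papini et al., 2019; Metelli et al., 2020; Montenegro et al., 2026). However, it weights each trajectory using policies that were chosen after that trajectory was seen. Montenegro et al. (2025) call the resulting error *cross-time bias* and leave its quantification open.

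The same obstacle appears elsewhere. In adaptive multiple importance sampling (Cornuet et al., 2012), consistency has been obtained by modifying the adaptation (Marin et al., 2019) or abandoning mixture weights (Thijssen and Kappen, 2018). Strehl et al. (2010) use mixture weights for logging policies that do not depend on the data. Model-free guarantees for adaptive logs instead involve the propensities of the individual rounds (Hadad et al., 2021; Jin et al., 2022; Zhan et al., 2024).

| Method | Adaptive data | Coverage measure | Guarantee |
|---|---|---|---|
| BH | no | mixture, $D$ | error $\sqrt{D/n}$ |
| Montenegro et al. (2025) | yes | all pairs, $D_{\max}$, known | $\widetilde{\mathcal O}(dD_{\max}/\epsilon)$ trajectories |
| **Causal BH (this work)** | yes | mixture, $D$ | error $(D/n)^{1/3}$, **optimal** |
| **ML-PG (this work)** | yes | visited policies, $\mathcal C$, unknown | $\widetilde{\mathcal O}(d\,\mathcal C/\epsilon)$ trajectories |

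*Table 1. Guarantees for trajectory reuse.*

**Original Contributions.** We study the following question:

> *How much of the coverage of past policies remains usable when those policies were chosen from the data?*

- **A limit for all estimators.** Adaptive collection forces an error of order $(D/n)^{1/3}$ (Section 3).
- **Two estimators.** We introduce a causal BH for arbitrary logs and a multilevel BH for agents that control their batch sizes (Section 4).
- **Concentration.** The causal BH matches the lower bound, including its dependence on the confidence level and the number of candidate policies. The multilevel BH recovers the square-root rate at most iterates (Section 5).
- **Sample complexity.** Our algorithm ML-PG replaces $D_{\max}$ by $\mathcal C$ and needs to know neither (Section 6).

All proofs are in the appendices.

## 2. Background and Notation

**Policies and Returns.** We consider an episodic Markov decision process (MDP) with finite horizon $T$. We identify a policy with its trajectory density $p$ and normalize the return so that $R(\tau)\in[0,1]$. The value of $p$ is $J(p)=\mathbb E_p[R]$. The dynamics cancel in any ratio between sums of trajectory densities, so these ratios can be computed from the policies alone. We set $0/0=0$. Norms are Euclidean, and $\widetilde{\mathcal O}$ hides logarithmic factors.

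Only our statements about gradients use the following assumption.

**Assumption 2.1 (Regular policies).** *The policies $p_\theta$ are indexed by $\theta\in\mathbb R^d$. There are $G,G_2\ge1$ such that $\|\nabla\log p_\theta(\tau)\|\le G$ and $\|\nabla^2\log p_\theta(\tau)\|\le G_2$ for all $\theta,\tau$.*

This follows by summing the per-step regularity assumption of Montenegro et al. (2025) over the horizon.

**Adaptive Logs.** In round $t$, a *collection rule* chooses a policy $q_t$ from the past observations and receives $\tau_t\sim q_t$. For a target $p$, define the *coverage* and the *mixture divergence* by

$$
c_t(\tau)=\sum_{i\le t}\frac{q_i(\tau)}{p(\tau)},\qquad
D_n(p)=n\,\mathbb E_p\!\left[\frac1{c_n}\right]=1+\chi^2\Big(p\,\Big\|\,\frac1n\sum_{t\le n}q_t\Big).
$$

The symbols $\mathbb E_p$ and $\mathbb P_p$ integrate over a fresh trajectory with the log held fixed. The BH estimate is $\sum_{t\le n}R(\tau_t)/c_n(\tau_t)$. If the $q_t$ are fixed in advance and $D_n(p)<\infty$, it is unbiased and has variance at most $D_n(p)/n$.

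**Coverage Cost.** For policies $p_1,\dots,p_k$, let

$$
\mathcal C_k=\max_{1\le i_1<\dots<i_s\le k}\ \sum_{l=1}^s\int\frac{p_{i_l}^2}{p_{i_1}+\dots+p_{i_l}} .
$$

Each summand measures how poorly a policy is covered by its predecessors. This is a trajectory-level analogue of the coverability quantities of Xie et al. (2023).

**Lemma 2.2.** *If $\int p_i^2/p_l\le D_{\max}$ for all $i,l$, with $D_{\max}=\infty$ allowed, then*

$$
1\le\mathcal C_k\le(1+\log k)\min\Big\{D_{\max},\ \int\max_{i\le k}p_i\Big\}.
$$

*Under Assumption 2.1, the integral is at most $eM$ if the parameters lie in $M$ balls of radius $1/G$.*

## 3. Limits of Adaptive Trajectory Reuse

Cross-time bias need not shrink as the log grows.

**Fact 3.1.** *Consider $S$ arms of reward $1$ and the uniform target. Play the target $S$ times, then repeat the observed sequence of arms deterministically. Although $D_n\le2$, the mean of the BH estimate tends to $2/e$ as $S\to\infty$.*

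One might hope that a better estimator restores the rate $\sqrt{D_n/n}$. The next theorem rules this out.

**Theorem 3.2 (Lower Bound).** *Let $\alpha\in(0,1/2]$, and let $m\ge\alpha^{-2}$ and $n\ge5\cdot10^4m$ be integers. For each task below, there are a finite family of bandits with deterministic rewards and a single deterministic collection rule such that every target always satisfies*

$$
c_n\ge m,\qquad \mathbb P_p(c_n<n/5)\le2\alpha,\qquad D_n(p)\le5+2\alpha n/m. \tag{1}
$$

*The following statements hold even if the rule is known.*

*(a) (Evaluation.) There is one target. On some instance, any given estimator errs by more than $\alpha/4$ with probability at least $\frac18e^{-3m\alpha^2}$.*

*(b) (Selection.) There are $2^s$ targets, where $s=\lceil3m\alpha^2\rceil$. On some instance, any given method of selecting one has expected suboptimality at least $\alpha/30$.*

Taking $m\asymp\alpha^{-2}$ and $\alpha\asymp(D/n)^{1/3}$ gives the cube root.

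In the construction, the unknown part of the value lies on an $\alpha$-fraction of the arms. The rule plays the target $m$ times. It then visits every arm except those informative arms that it has not yet seen. About $\alpha m$ informative rewards are in the log, but nothing distinguishes them from the other early rewards. Running the same policies a second time would give the square-root rate, so the loss is caused entirely by adaptivity.

Regularity does not help. Up to constants, part (a) also holds for log-linear policies with three parameters (Remark A.1).

## 4. Estimators and Algorithm

**Causal Balance Heuristic.** Fix a level $m>0$. At each trajectory $\tau$, we accept coverage in order of arrival until its total reaches $m$:

$$
\beta_t=\min\{c_t/m,1\}-\min\{c_{t-1}/m,1\},\qquad
\widehat J_m[f]=\sum_{t\le n}\beta_t(\tau_t)\frac{p(\tau_t)}{q_t(\tau_t)}f(\tau_t).
$$

Terms with $p(\tau_t)=0$ are zero. The weight of $\tau_t$ is at most $1/m$ and does not involve later policies. The coefficients may sum to less than one, and the missing mass can itself be estimated.

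For $\delta\in(0,1)$, set $\iota=\log(4(1+\log_2n)/\delta)$ and $e_m=\sqrt{2\iota/m}+\iota/m$. Define

$$
\underline J=\max_m\{\widehat J_m[R]-e_m\},\qquad
\overline J=\min_m\{1-\widehat J_m[1-R]+e_m\},
$$

where $m$ ranges over the powers of two in $[1,n]$. Both endpoints are clipped to $[0,1]$.

The coefficients are a pointwise form of the predictable stick-breaking weights of Hadad et al. (2021). They can also be viewed as averaged rejection sampling, in the spirit of the soft local times of Popov and Teixeira (2015).

**Multilevel Balance Heuristic.** An agent that collects its own data has more freedom. Fix an integer $L\ge0$ and a multiple $N$ of $2^L$. The agent maintains pools $\mathcal D_0,\dots,\mathcal D_L$, initially empty. In iteration $k$, it proceeds as follows.

1. It chooses a policy $p_{\theta_k}$.
2. It independently draws a level $\ell_k$, equal to $j$ with probability $\rho_j=2^j/(2^{L+1}-1)$.
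3. If $\ell_k=j$, it adds $N_j=N2^{-j}$ trajectories from $p_{\theta_k}$ to $\mathcal D_j$.

Large batches are rare, as in randomized multilevel simulation (Rhee and Glynn, 2015). The expected batch size is at most $(L+1)N2^{-L}$.

Let $Q_j$ be the sum of the densities that generated the batches in pool $j$, with one term per batch. For a target $p_\theta$, define

$$
u_j=\frac{p_\theta}{p_\theta+Q_j},\qquad h_0=1,\qquad h_{j+1}=h_ju_j,\qquad
\widehat J^{\rm ML}(\theta)=\sum_{j=0}^L\frac1{N_j}\sum_{\tau\in\mathcal D_j}h_{j+1}(\tau)R(\tau).
$$

The factor $u_j$ is a BH weight with a harmonic correction of the kind introduced by Metelli et al. (2021). Since

$$
Q_jh_{j+1}=p_\theta\,(h_j-h_{j+1}), \tag{2}
$$

pool $j$ accounts for the share $h_j-h_{j+1}$ of the target and passes the remainder to the later pools.

**Algorithm 1 (ML-PG).** Start from $\theta_0=0$. For $k=1,\dots,K$:

1. Run gradient ascent on $\widehat J^{\rm ML}$ from $\theta_{k-1}$, with step $1/\mu$, until the gradient norm is at most $\sqrt\epsilon/16$. Round the result to the grid $\nu\mathbb Z^d$ and call it $\theta_k$.
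2. Draw $\ell_k$ and collect a batch as above.
3. If $\ell_k=0$, average $R(\tau)\nabla\log p_{\theta_k}(\tau)$ over the new batch. Return $\theta_k$ if this average has norm at most $\sqrt\epsilon/2$.

If the loop does not return, run $K$ steps of single-trajectory REINFORCE and return a uniformly chosen iterate of that run.

Appendix C specifies $K,L,N,\mu,\nu$ using only $\epsilon,d,G,G_2$.

## 5. Estimator Concentration

**History-independent Target.** The causal estimator needs no assumption on the collection rule or on the policies that it uses.

**Theorem 5.1 (Causal BH Concentration).** *Fix a target $p$. With probability at least $1-\delta$, we have $J(p)\in[\underline J,\overline J]$, and $\overline J-\underline J\le21\alpha$ for every $\alpha>0$ satisfying*

$$
\mathbb P_p(c_n<\iota/\alpha^2)\le\alpha. \tag{3}
$$

*In particular, on this event, $\overline J-\underline J\le21(\iota D_n(p)/n)^{1/3}$.*

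Condition (3) asks for coverage of order $\alpha^{-2}$ on all but an $\alpha$-fraction of the target. By (1), an error of order $\alpha$ can persist even if this much coverage is available everywhere and far more is available outside a set of probability $2\alpha$.

**Corollary 5.2 (Minimax Rates).** *There is a universal constant $C$ with the following property. Let $D\ge10$, and take the worst case over all MDPs, targets and collection rules.*

*(a) Suppose $D_n(p)\le D$ almost surely, $\delta\le10^{-4}$ and $n\ge CD\log(1/\delta)$. The optimal evaluation error at confidence $1-\delta$ is*

$$
\Theta\big((D\log(1/\delta)/n)^{1/3}\big).
$$

*(b) Suppose there are at most $M$ candidate policies, where $M\ge2^7$, the best candidate has $D_n\le D$ almost surely, and $n\ge CD\log M$. The optimal expected suboptimality is*

$$
\Theta\big((D\log M/n)^{1/3}\big).
$$

In adaptive linear regression, the known penalties are factors depending on the dimension and on $\log n$ (Khamaru et al., 2021; Lattimore, 2023). Here adaptivity changes the exponent of $n$.

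**History-dependent Target.** An optimizer evaluates targets chosen from the data, so it faces target bias as well as cross-time bias. On the other hand, it can tolerate occasional bad estimates.

Write $\widehat J^{\rm ML}_k$ for the estimator before the $k$-th batch is collected. We call iteration $k$ *inaccurate* if

$$
\begin{aligned}
|\widehat J^{\rm ML}_k(\theta_k)-J(\theta_k)|&>(L+2)2^{-L} &&\text{(value version, } r=1),\\
\|\nabla\widehat J^{\rm ML}_k(\theta_k)-\nabla J(\theta_k)\|&>G(L+2)^22^{-L} &&\text{(gradient version, } r=d).
\end{aligned}
$$

The value version allows arbitrary policies. The gradient version uses Assumption 2.1.

**Theorem 5.3 (Amortized Concentration).** *Suppose each $\theta_k$ is chosen from a finite set $\Pi$ by an arbitrary rule based on the past. Let $\varphi\in(0,1]$, and assume*

$$
N\ge64(L+1)4^L\Lambda/\varphi,\qquad \Lambda=\log\big(2K(L+1)6^r|\Pi|\big).
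$$

*For every stopping time $1\le\kappa\le K$,*

$$
\mathbb E\,\#\{k\le\kappa:\ k\text{ is inaccurate}\}\ \le\ \varphi\,\mathbb E[\kappa]+6(L+1)2^L\,\mathbb E[\mathcal C_\kappa],
$$

*where $\mathcal C_\kappa$ is the coverage cost of $p_{\theta_1},\dots,p_{\theta_\kappa}$.*

For example, suppose $\mathcal C_K\le\mathcal C$. Then $\widetilde{\mathcal O}(\mathcal C\log|\Pi|/\alpha^2)$ trajectories suffice for an expected 99% of the value estimates to have error at most $\alpha$.

The proof uses a union bound over possible schedules, as in description-length arguments for adaptive data analysis (Dwork et al., 2015). Applied to one estimate, such a bound would charge that estimate for the entire schedule. We apply it to all the errors jointly. An inequality of Hardy–Copson type shows that the probability of $z$ failures decays exponentially in $z$, although the estimates share their data. The schedule is therefore paid for only once.

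## 6. Convergence and Sample Complexity

**Theorem 6.1 (ML-PG Sample Complexity).** *Under Assumption 2.1, let $\epsilon\in(0,1]$. Algorithm 1 returns $\theta_{\rm OUT}$ with $\mathbb E\|\nabla J(\theta_{\rm OUT})\|^2\le\epsilon$. If $\kappa$ is the number of iterations of its main loop, the expected number of trajectories is*

$$
\widetilde{\mathcal O}\left(\frac{G^2\,d\ \mathbb E[\mathcal C_\kappa]}{\epsilon}\right).
$$

*The numbers of arithmetic operations and of policy and score evaluations are polynomial in $d,T,G,G_2,1/\epsilon$.*

**Strengths.** By Lemma 2.2, the theorem recovers the full-reuse rate of Montenegro et al. (2025) whenever their assumption holds, without knowing $D_{\max}$. It also applies when $D_{\max}=\infty$. For instance, a softmax bandit with $A$ actions has $\mathcal C_\kappa\le A(1+\log K)$.

The bound depends only on the visited policies under the actual dynamics. In fixed dimension, it grows at most polynomially with the diameter of the visited region, whereas pairwise divergences can grow exponentially.

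**Limitations.** We do not claim that Theorem 6.1 is minimax optimal. It retains the factor $d$, and $\mathcal C_\kappa$ can grow with $1/\epsilon$ if the iterates keep reaching new trajectories. The logarithmic factors and the computational bound are large. The method stores past parameters as well as trajectories. We report no experiments.

**Comparison with Existing Results.** Exponential weights can also exploit overlap between policies (Eldowa et al., 2024), but they maintain a distribution over the whole class. ML-PG uses only local ascent. The $\Omega(\epsilon^{-3/2})$ lower bound of Paczolay et al. (2024) is compatible with our result: it concerns a black-box model and does not keep $d$ and $\mathcal C$ bounded.

## 7. Conclusion

For an arbitrary adaptive log, mixture coverage is worth exactly a cube-root rate. For an agent that randomizes its batch sizes, it is worth a square-root rate at most iterates, which is enough for fast convergence. It remains open whether Theorem 5.3 has an analogue with a constant batch size.

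## A. Proofs of Sections 2 and 3

### Proof of Lemma 2.2

A subsequence of length one gives $\mathcal C_k\ge1$. Relabel any subsequence as $p_1,\dots,p_s$, and put $P_l=\sum_{i\le l}p_i$.

Convexity of $x\mapsto1/x$ gives $\int p_l^2/P_l\le l^{-2}\sum_{i\le l}\int p_l^2/p_i\le D_{\max}/l$. Summing proves the first upper bound.

For the second, let $\bar p=\max_ip_i$. Pointwise,

$$
\frac{p_l^2}{P_l}\le p_l\min\Big\{1,\frac{\bar p}{P_l}\Big\}\le\int_{P_{l-1}}^{P_l}\min\{1,\bar p/y\}\,dy .
$$

Since $P_s\le k\bar p$, these terms sum to at most $\bar p(1+\log k)$.

Finally, $\|\theta-\theta'\|\le1/G$ implies $p_\theta\le e\,p_{\theta'}$. Thus $\bar p$ is at most $e$ times the sum of the densities at the $M$ centers. ∎

### Proof of Fact 3.1

If an arm appears $X$ times in the first half of the log, it appears $2X$ times overall and has coverage $S(1+X)$. Hence $D_n\le2$, and the mean of the estimate is $2\mathbb E[X/(1+X)]$ with $X\sim\mathrm{Bin}(S,1/S)$. In the Poisson limit, $\mathbb E[1/(1+X)]=1-1/e$. ∎

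### Proof of Theorem 3.2

Take $s=1$ in part (a), and the stated $s$ in part (b). In both cases $s\le m$. Let $S$ be the largest multiple of $s$ not exceeding $n/4$. Then $S\ge n/5\ge10^4m$.

**Instances.** The arms are $a_0,a_1,\dots,a_S$ and $b_1,\dots,b_S$. Split $\{1,\dots,S\}$ into $s$ equal groups, and let $g(i)$ be the group of $i$. Draw $\sigma\in\{\pm1\}^s$ uniformly. Independently for each $i$, draw

$$
F_i\sim\mathrm{Ber}(\alpha),\qquad Y_i\mid F_i,\sigma\ \sim\ \mathrm{Ber}\big((1+\sigma_{g(i)}F_i)/2\big).
$$

These variables are drawn once and define a bandit with deterministic rewards. Arm $a_i$ pays $Y_i$, arm $b_i$ pays $F_i$, and arm $a_0$ pays $1/2$.

Call an instance *admissible* if $\sum_iF_i\le2\alpha S$. The family in the theorem consists of the admissible instances. By the Chernoff bound, an instance is inadmissible with probability at most $e^{-\alpha S/3}$.

**Targets.** For $x\in\{\pm1\}^s$, policy $p_x$ first chooses a uniform group $g$. If $x_g=1$, it plays a uniform arm $a_i$ of that group. Otherwise it plays $a_0$. Part (b) uses all these policies. Part (a) uses the uniform policy on $a_1,\dots,a_S$.

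**Collection rule.** The rule has three phases.

1. Play uniformly on $a_1,\dots,a_S$ for $m$ rounds. Call $i$ *seen* if $a_i$ is drawn.
2. Spend two rounds on each $i$. If $i$ is seen, play $a_i$ twice. Otherwise play $b_i$. If reward $1$ is observed at $b_i$, play it again; if not, play $a_i$.
3. Play $a_0$ in all remaining rounds, of which there are at least $S$.

For $i\ge1$, every target has $p(a_i)\le1/S$. The total logging mass $\sum_tq_t(a_i)$ is at least $m/S$, and it is at least $1$ when $F_i=0$. Also $\sum_tq_t(a_0)\ge S$. Thus $c_n\ge m$ everywhere, and $c_n\ge S$ outside the arms $a_i$ with $F_i=1$. This proves (1) on admissible instances.

**Information in the log.** The arms drawn in the first phase are independent of the instance. Given these arms, the log is a function of the following observations:

- $Y_i$, for each seen $i$;
- $F_i$, for each unseen $i$, together with $Y_i$ if $F_i=0$.

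Given $\sigma$, they are independent across $i$. The law of the second kind does not depend on $\sigma$. The first kind has law $\mathrm{Ber}((1+\alpha\sigma_{g(i)})/2)$.

Each group contains at most $m/s$ seen indices in expectation. Consequently, the laws of the log under two sign vectors that differ in one coordinate have KL divergence at most

$$
\frac ms\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{3m\alpha^2}{s}.
$$

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Hence every guess $\widehat\sigma$ satisfies

$$
\mathbb P(\widehat\sigma_g\ne\sigma_g)\ge\tfrac14e^{-3m\alpha^2/s}\qquad\text{for every }g. \tag{4}
$$

**Part (a).** Here $J=S^{-1}\sum_iY_i$. By Hoeffding's inequality, $|J-(1+\alpha\sigma)/2|<\alpha/4$ except with probability $2e^{-S\alpha^2/8}$. On this event, any estimate within $\alpha/4$ of $J$ identifies $\sigma$ by comparison with $1/2$.

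By (4), the probability that the instance is admissible and the error exceeds $\alpha/4$ is at least

$$
\tfrac14e^{-3m\alpha^2}-2e^{-S\alpha^2/8}-e^{-\alpha S/3}\ge\tfrac18e^{-3m\alpha^2}.
$$

The last step uses $S\ge10^4m$ and $m\alpha^2\ge1$. Some admissible instance therefore has at least this failure probability.

**Part (b).** Write the average of $Y_i$ in group $g$ as $(1+\alpha\sigma_g)/2+\Delta_g$. Since $s\le4m\alpha^2$, we have $\mathbb E|\Delta_g|\le\frac12\sqrt{s/S}\le\alpha/100$. The suboptimality of the selected policy $p_{\widehat\sigma}$ is at least

$$
J(p_\sigma)-J(p_{\widehat\sigma})=\frac1s\sum_{g:\widehat\sigma_g\ne\sigma_g}\Big(\frac\alpha2+\sigma_g\Delta_g\Big).
$$

By (4), its expectation is at least $\alpha/(8e)-\alpha/100$. Inadmissible instances contribute at most $e^{-\alpha S/3}\le3/(\alpha S)\le3\alpha/10^4$ to the expected suboptimality. The remaining contribution exceeds $\alpha/30$. ∎

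**Remark A.1.** Give each arm a distinct unit vector $z\in\mathbb R^2$. Use the feature $(z,1)$ for $a_1,\dots,a_S$ and $(z,0)$ for the other arms. The resulting log-linear class satisfies Assumption 2.1.

As $\lambda\to\infty$, the parameter $(\lambda z,0)$ yields a point mass on the corresponding arm, and $(0,0,\lambda)$ yields the target of part (a). Use these policies in the same rule. All spaces are finite, so the value and the law of the log converge. The bounds in (1) hold up to an arbitrarily small slack. Part (a) therefore holds for large finite $\lambda$, with slightly weaker constants.

## B. Proofs of Section 5

### Proof of Theorem 5.1

We use Freedman's inequality (1975) in the following form. If a martingale starts at zero, has increments at most $b$, and has total conditional variance at most $V$, then its final value exceeds $\sqrt{2Vx}+2bx/3$ with probability at most $e^{-x}$.

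Fix $m$ and a function $f$ with values in $[0,1]$. The weight function $w_t=\beta_tp/q_t$ is determined before $\tau_t$ is drawn and lies in $[0,1/m]$. Since $\beta_t$ vanishes where $q_t$ does, the conditional mean of $w_t(\tau_t)f(\tau_t)$ is $\mathbb E_p[\beta_tf]$.

These means sum to $\mathbb E_p[f\min\{c_n/m,1\}]$. The conditional variances sum to at most $m^{-1}\sum_t\mathbb E_p[\beta_t]\le1/m$. Thus

$$
\mathbb P\Big(\big|\widehat J_m[f]-\mathbb E_p[f\min\{c_n/m,1\}]\big|>\sqrt{2x/m}+x/m\Big)\le2e^{-x}. \tag{5}
$$

Take $x=\iota$ and a union bound over the levels $m$ and over $f\in\{R,1-R\}$. With probability at least $1-\delta$, all these deviations are at most $e_m$. Since $f\ge0$, it follows that $\underline J\le J(p)\le\overline J$. Moreover, for every level,

$$
\overline J-\underline J\le4e_m+\mathbb E_p[(1-c_n/m)_+]\le4e_m+\mathbb P_p(c_n<m).
$$

Suppose (3) holds. The claim is trivial for $\alpha>1/2$. Otherwise $n\ge\mathbb E_p[c_n]\ge\iota/(2\alpha^2)\ge1$, so some level lies in $[\iota/(4\alpha^2),\iota/\alpha^2]$. At this level, $e_m\le\sqrt8\alpha+4\alpha^2\le5\alpha$, and the width is at most $21\alpha$.

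Finally, Markov's inequality gives

$$
\mathbb P_p(c_n<m)\le mD_n(p)/n. \tag{6}
$$

Hence (3) holds for $\alpha=(\iota D_n(p)/n)^{1/3}$. ∎

### Proof of Corollary 5.2

**Upper bounds.** Set $x=\log(2/\delta)$ in (a) and $x=\log(2M)$ in (b). Put $\alpha=(Dx/n)^{1/3}$ and use the single level $m=x/\alpha^2$. By (6), the missing mass of any target with $D_n\le D$ is at most $\alpha$. Part (a) follows from (5).

For (b), select the candidate that maximizes $\widehat J_m[R]$. The centering term in (5) never exceeds the true value. The suboptimality is therefore at most $\alpha$ plus twice the largest deviation in (5) among the candidates. A union bound and integration of the tail show that this largest deviation has expectation $\mathcal O(\sqrt{x/m}+x/m)=\mathcal O(\alpha)$.

**Lower bounds.** For $y\ge1$, put $\alpha=(Dy/(4n))^{1/3}$ and $m=\lceil y/\alpha^2\rceil$. If $n/(Dy)$ exceeds a large universal constant, then $\alpha\le2\cdot10^{-5}$ and

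$$
m\le2y/\alpha^2=8\alpha n/D\le\alpha n.
$$

Thus Theorem 3.2 applies. It gives $D_n\le5+D/2\le D$, and we have $m\alpha^2\le2y$.

For (a), take $y=\frac16\log(1/(16\delta))$. The failure probability is at least $2\delta$. For (b), take $y=(\log_2M-1)/6$. The number of targets is at most $M$. ∎

### Proof of Theorem 5.3

We first prove a variant of the inequality of Copson (1928).

**Lemma B.1.** *Let $p_1,\dots,p_s\ge0$ and $g_1,\dots,g_s\in[0,1]$. Put $P_k=\sum_{i\le k}p_i$ and $H_i=\sum_{k\ge i}g_kp_k/P_k$. For every integer $q\ge1$,*

$$
\sum_ip_iH_i^q\le q!\sum_kg_kp_k .
$$

*Proof.* Set $H_{s+1}=0$. Summation by parts and convexity give

$$
\sum_ip_iH_i^q=\sum_kP_k(H_k^q-H_{k+1}^q)\le q\sum_kg_kp_kH_k^{q-1}.
$$

For $q=1$, this is the claim. For larger $q$, use $g_k\le1$ and induct. ∎

**Part (i): Decomposing the error.** Put $\eta=2^{-L}$, and consider one iteration with target $p=p_{\theta_k}$.

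In the value version, set $f_j=R$. In the gradient version,

$$
\nabla h_{j+1}=h_{j+1}\,\xi_j\,\nabla\log p,\qquad \xi_j=\sum_{l\le j}(1-u_l)\in[0,L+1],
$$

and we set $f_j=\xi_jR\nabla\log p/((L+1)G)$. In both versions, $f_j$ takes values in the unit ball of $\mathbb R^r$. Define

$$
Z_j=\frac1{N_j}\sum_{\tau\in\mathcal D_j}h_{j+1}(\tau)f_j(\tau)-\int Q_jh_{j+1}f_j .
$$

Summing (2) gives

$$
J=\sum_{j=0}^L\int Q_jh_{j+1}R+\int p\,h_{L+1}R.
$$

Under Assumption 2.1, we may differentiate this identity under the integrals with the pools fixed. The value error and the gradient error are therefore at most, respectively,

$$
\sum_j|Z_j|+\mathbb E_p[h_{L+1}],\qquad
(L+1)G\sum_j\|Z_j\|+(L+2)G\,\mathbb E_p[h_{L+1}].
$$

It follows that the iteration is accurate if

$$
\mathbb E_p[h_{j+1}]\le2^{-j-1}\quad\text{and}\quad\|Z_j\|\le\eta\qquad\text{for all }j=0,\dots,L. \tag{7}
$$

If (7) fails, we say that the iteration *fails at level $j$*, where $j$ is the smallest violating index. It is a *coverage failure* if the first inequality fails there, and an *estimation failure* otherwise. In both cases, minimality and $h_0=1$ imply

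$$
\mathbb E_p[h_j]\le2^{-j}. \tag{8}
$$

Whether an iteration fails, and at which level, is determined before $\ell_k$ is drawn. Call a failure at level $j$ *charged* if $\ell_k=j$.

**Part (ii): Charged coverage failures.** A coverage failure at level $j$ has

$$
\int\frac{p^2}{p+Q_j}=\mathbb E_p[u_j]\ge\mathbb E_p[h_{j+1}]>2^{-j-1}.
$$

The policies added to pool $j$ form a subsequence of the iterates. By the definition of $\mathcal C_\kappa$, there are at most $2^{j+1}\mathcal C_\kappa$ charged coverage failures at this level up to time $\kappa$.

**Part (iii): Charged estimation failures.** Fix $j$ and set $\gamma=\varphi/(2(L+1))$. We prove the following claim.

> With probability at least $1-1/K$, simultaneously for all $t$, the first $t$ iterations with $\ell_k\le j$ contain at most $\gamma t$ charged estimation failures at level $j$.

For each $i\le K$ and $\theta\in\Pi$, draw in advance an independent batch of $N_j$ trajectories from $p_\theta$. When the $i$-th batch of pool $j$ is requested with parameter $\theta$, supply the batch indexed by $(i,\theta)$. No batch with index $i$ has been inspected earlier, so the law of the process is unchanged.

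Let $\mathcal V$ be a $1/2$-net of the unit sphere in $\mathbb R^r$, with $|\mathcal V|\le5^r$. For every vector $Z$, some $v\in\mathcal V$ satisfies $\langle v,Z\rangle\ge\|Z\|/2$.

A *script* of length $t$ is a sequence of $t$ triples in $\Pi\times\{0,\dots,j\}\times(\mathcal V\cup\{0\})$. It prescribes the successive additions to pools $0,\dots,j$. There are at most $((L+1)6^r|\Pi|)^t$ such scripts.

A script determines $h_j$, $h_{j+1}$ and $f_j$ at each of its entries, because these functions do not involve pools above $j$. Together with the pre-drawn batches, it also determines $Z_j$.

Call an entry *marked* if its vector is nonzero. Call the script *valid* if it has $z\ge\gamma t$ marked entries, all of which have level $j$ and satisfy (8).

Fix a valid script. Index its level-$j$ entries by $k=1,\dots,s$. Denote their densities, vectors, integrands and errors by $p_k$, $v_k$, $f^{(k)}$ and $Z^{(k)}$. Let $g_k$ be the function $h_j$ at entry $k$ if that entry is marked, and zero otherwise. With $P_k=\sum_{i\le k}p_i$, define

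$$
X_i(\tau)=\sum_{k>i}g_k(\tau)\frac{p_k(\tau)}{P_k(\tau)}\big\langle v_k,f^{(k)}(\tau)\big\rangle .
$$

Exchanging the order of summation gives

$$
N_j\sum_k\langle v_k,Z^{(k)}\rangle=\sum_i\ \sum_{\tau\in\text{batch }i}\big(X_i(\tau)-\mathbb E_{p_i}[X_i]\big). \tag{9}
$$

For a fixed script, the summands on the right are independent. We have $|X_i|\le H_i$ pointwise, in the notation of Lemma B.1. Integrating that lemma and using (8), we obtain

$$
\sum_i\mathbb E_{p_i}|X_i|^q\le q!\sum_k\mathbb E_{p_k}[g_k]\le q!\,z2^{-j}.
$$

For a bounded random variable $X$ and $\lambda\ge0$,

$$
\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\mathbb Ee^{\lambda X}-1-\lambda\mathbb EX\le\sum_{q\ge2}\frac{\lambda^q\,\mathbb E|X|^q}{q!}.
$$

Thus, for $\lambda\le1/2$, the logarithmic moment generating function of (9) is at most $2N_jz2^{-j}\lambda^2$. Chernoff's bound with $\lambda=2^j\eta/8\le1/8$ yields

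$$
\mathbb P\Big(\sum_k\langle v_k,Z^{(k)}\rangle\ge\frac{z\eta}2\Big)\le\exp\Big(-\frac{N\eta^2z}{32}\Big)\le e^{-\Lambda t}. \tag{10}
$$

By the definition of $\Lambda$, the probability that the event in (10) occurs for some valid script is at most $\sum_{t\ge1}(2K)^{-t}\le1/K$.

Suppose the claim fails for some $t$. Record the first $t$ actual additions to pools $0,\dots,j$. Mark the charged estimation failures at level $j$, choosing for each a vector with $\langle v,Z_j\rangle\ge\eta/2$. This is a valid script for which the event in (10) occurs. The claim follows.

**Part (iv): Counting all failures.** Let $B_j$ be the number of failures at level $j$ up to time $\kappa$. Since $\ell_k$ is drawn after both the failure and the event $\{k\le\kappa\}$ are determined, the expected number of charged failures is $\rho_j\mathbb E[B_j]$. Similarly,

$$
\mathbb E\,\#\{k\le\kappa:\ell_k\le j\}=\sum_{l\le j}\rho_l\,\mathbb E[\kappa]\le2\rho_j\,\mathbb E[\kappa].
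$$

The exceptional event in part (iii) contributes at most $K\cdot(1/K)=1$ charged failure in expectation. Parts (ii) and (iii) therefore give

$$
\rho_j\,\mathbb E[B_j]\le2^{j+1}\mathbb E[\mathcal C_\kappa]+2\gamma\rho_j\,\mathbb E[\kappa]+1.
$$

Using $\rho_j\ge2^{j-L-1}$ and $\mathcal C_\kappa\ge1$, we get

$$
\mathbb E[B_j]\le6\cdot2^L\,\mathbb E[\mathcal C_\kappa]+2\gamma\,\mathbb E[\kappa].
$$

Every inaccurate iteration fails at some level. Summing over $j$ proves the theorem. ∎

## C. Proofs of Section 6

### Proof of Theorem 6.1

**Part (i): Parameters and inner loop.** Let $L$ be the smallest nonnegative integer with $G(L+2)^22^{-L}\le\sqrt\epsilon/8$. Then $4^L=\widetilde{\mathcal O}(G^2/\epsilon)$. Set

$$
K=\left\lceil\frac{8G^2(G^2+G_2)}{\epsilon^2}\right\rceil,\qquad
\mu=2K(L+1)^2(G^2+G_2),\qquad
\nu=\frac{\sqrt\epsilon}{16\mu\sqrt d}.
$$

Each batch contributes a number in $[0,1]$ to $\widehat J^{\rm ML}$, so $0\le\widehat J^{\rm ML}\le K$. Moreover,

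$$
\nabla^2\log u_j=(1-u_j)\nabla^2\log p-u_j(1-u_j)\,\nabla\log p\,\nabla\log p^\top .
$$

It follows that

$$
\|\nabla^2h_{j+1}\|\le(L+1)^2G^2+(L+1)(G_2+G^2/4),
$$

so $\widehat J^{\rm ML}$ is $\mu$-smooth.

An inner step with gradient $g$ increases $\widehat J^{\rm ML}$ by at least $\|g\|^2/(2\mu)$ and has length $\|g\|/\mu$. Since $\|g\|>\sqrt\epsilon/16$, an inner loop takes at most $512\mu K/\epsilon$ steps and travels a distance at most $32K/\sqrt\epsilon$. Rounding moves the point by at most $\nu\sqrt d\le1$. Consequently,

$$
\|\nabla\widehat J^{\rm ML}_k(\theta_k)\|\le\sqrt\epsilon/8,\qquad \|\theta_k\|\le33K^2/\sqrt\epsilon. \tag{11}
$$

Let $\Pi$ be the set of grid points in this ball. Then $\log|\Pi|=\widetilde{\mathcal O}(d)$. Define $\Lambda$ as in Theorem 5.3 with $r=d$, and let $N$ be the smallest multiple of $2^L$ satisfying

$$
N\ge128(L+1)4^L\big(\Lambda+\log(4G^2/\epsilon)\big).
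$$

Thus $N=\widetilde{\mathcal O}(G^2d/\epsilon)$, and Theorem 5.3 applies with $\varphi=1/2$. All the quantities above are polynomially bounded, which proves the computational claim.

**Part (ii): Quality of the output.** The test in step 3 averages $N$ fresh, unbiased gradient samples of norm at most $G$. By Hoeffding's inequality on a $1/2$-net of the sphere, its error exceeds $\sqrt\epsilon/4$ with conditional probability at most

$$
5^d\exp\Big(-\frac{N\epsilon}{128G^2}\Big)\le5^d\exp(-N4^{-L}/2)\le\frac{\epsilon}{4G^2K}. \tag{12}
$$

Hence, outside an event of probability $\epsilon/(4G^2)$, a point returned in step 3 has gradient norm at most $3\sqrt\epsilon/4$.

For the fallback, note that $J\in[0,1]$ is $(G^2+G_2)$-smooth. Run REINFORCE from $0$ with step $\zeta=\epsilon/(2G^2(G^2+G_2))$. Summing the smoothness inequality over its $K$ steps bounds the expected squared gradient at a uniform iterate by

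$$
\frac1{\zeta K}+\frac{\zeta G^2(G^2+G_2)}2\le\frac\epsilon2 .
$$

Since $\|\nabla J\|\le G$ everywhere, we conclude that

$$
\mathbb E\|\nabla J(\theta_{\rm OUT})\|^2\le\frac{9\epsilon}{16}+\frac\epsilon4\le\epsilon.
$$

**Part (iii): Number of trajectories.** By (11) and the choice of $L$, an accurate iteration has $\|\nabla J(\theta_k)\|\le\sqrt\epsilon/4$. By (12), it returns with conditional probability at least $\rho_0/2\ge2^{-L-2}$. The algorithm returns at most once, so the expected number of accurate iterations is at most $2^{L+2}$.

Theorem 5.3 now gives

$$
\mathbb E[\kappa]\le2^{L+2}+\tfrac12\mathbb E[\kappa]+6(L+1)2^L\,\mathbb E[\mathcal C_\kappa],
$$

and therefore $\mathbb E[\kappa]\le20(L+1)2^L\,\mathbb E[\mathcal C_\kappa]$.

Each iteration uses at most $(L+1)N2^{-L}$ trajectories in conditional expectation. The fallback uses $K$ trajectories and occurs only if $\kappa=K$, so its expected cost is at most $\mathbb E[\kappa]$. The expected total is thus at most

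$$
40(L+1)^2N\,\mathbb E[\mathcal C_\kappa]=\widetilde{\mathcal O}\left(\frac{G^2d\,\mathbb E[\mathcal C_\kappa]}{\epsilon}\right).\qquad∎
$$
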